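# Near optimality without concavity under additive Lévy noise: an integral test on the small jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chighoub and Mezerdi proved that a control of a jump diffusion which nearly maximizes the Hamiltonian is near-optimal, provided that the Hamiltonian is concave and the terminal cost is convex. We ask which noises make these hypotheses unnecessary. The noise is an additive square integrable Lévy process, the controlled drift is bounded, and the data have bounded first and second derivatives in the state. For rotation invariant pure jump noise in dimension at least two, with Lévy measure $\nu$, the hypotheses can be dropped if and only if
$$\int_{|z|\le1}|z|^2\log(1/|z|)\,\nu(dz)=\infty .$$
When the integral converges, as it does for $\alpha$-stable small jumps with any $\alpha<2$, we construct a problem, smooth in the state and the control, in which a non-optimal control satisfies the maximum condition exactly. When it diverges, we prove near-optimality for an arbitrary control set, with an error bound that is not explicit.

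*Keywords:* Lévy noise; Near-optimal control; Sufficient maximum principle; Conditional quantiles

## 1. Introduction

Fix a horizon $T>0$. On a complete probability space, take a Brownian motion $B$ and an independent Poisson random measure $N$ on $[0,T]\times(\mathbb R^n\setminus\{0\})$ with intensity $dt\,\nu(dz)$, where $\int|z|^2\nu(dz)<\infty$. Write $(\mathcal F_t)$ for their augmented filtration and $\tilde N$ for the compensated measure. For a constant matrix $\sigma$, we study the system
$$dx_t=b(t,x_t,u_t)\,dt+d\xi_t,\qquad \xi_t=\sigma B_t+\int_0^t\!\!\int z\,\tilde N(ds,dz),\tag{1.1}$$
started at $x_0\in\mathbb R^n$, with the cost
$$J(u)=\mathbb E\Big[\int_0^Tf(t,x_t,u_t)\,dt+g(x_T)\Big].\tag{1.2}$$

Necessary conditions for jump diffusions with a nonconvex control set were studied by Tang and Li [2], and were recently corrected for controlled jumps by Ma, Meng and Tang [3]. The sufficient maximum principle of Framstad, Øksendal and Sulem [4] needs concavity, and so do recent extensions such as [5]. Zhou [6] proved for diffusions that, under concavity, an error $\varepsilon$ in the maximum condition costs at most $C\varepsilon^{1/2}$. Chighoub and Mezerdi [1, Theorem 4.1] extended this result to jump diffusions.

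Noise can sometimes take the place of concavity. The optimality of extremal controls of completely observed diffusions was studied by Haussmann [7]. For nondegenerate Brownian noise and Lipschitz coefficients, coupled forward-backward equations have a unique solution [8,9]. This applies to the maximum principle when the maximizer of the Hamiltonian is regular enough. For coefficients that are only measurable in the state, see [10,11]. Since $\alpha$-stable noise smooths Hamilton–Jacobi equations for $\alpha>1$ [12], one might expect it to replace concavity too.

We show that it does not when $n\ge2$, and we locate the threshold. Put
$$\Sigma(\ell)=\sigma\sigma^T+\int_{|z|\le\ell}zz^T\,\nu(dz).$$
For data satisfying assumption (H) below, we prove two results.

- If $n\ge2$ and $\int_0^1(\Sigma_{11}(\ell)\Sigma_{22}(\ell))^{1/2}\,d\ell/\ell<\infty$, the exact maximum condition does not imply optimality.
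- If $\int_0^1\lambda_{\min}(\Sigma(\ell))\,d\ell/\ell=\infty$, the near-maximum condition implies near-optimality without concavity.

The two tests are complementary when $n\ge2$ and the eigenvalues of $\Sigma(\ell)$ are comparable. Our main interest is the case $\sigma=0$, in which both alternatives occur. We do not characterize scalar noises, or anisotropic noises that satisfy neither test.

The counterexample uses alternating shears and central limit scaling. The closest construction that we know is that of Hess-Childs and Rowan [13], who use these ingredients to disprove pathwise uniqueness for rough drifts and continuous noise. For the positive result we compare the adjoint process with the gradient of a solution of the Bellman equation, in the spirit of [8,9]. We replace small jumps by Gaussian noise as in [14]. Regularity of the maximizer is avoided by means of a Lyapunov functional built from conditional vector quantiles [15,16].

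Section 2 fixes the assumptions. Sections 3 and 4 prove the two results, and Section 5 gives examples. Two auxiliary lemmas are in the Appendix.

## 2. Assumptions and problem formulation

*Notation.* Norms are Euclidean, $x^i$ is the $i$-th coordinate of $x$, and $(e_i)$ is the canonical basis. The positive constants $C,c$ depend only on the data and the noise, and may change from line to line. The generator of $\xi$ is $\mathcal L$.

Let $U$ be a nonempty subset of a Euclidean space, and let $\mathcal U$ be the set of predictable $U$-valued processes. We assume throughout:

**(H)** The maps $b,f$ are Borel and continuous in $u$, and $b,f,g$ are $C^2$ in $x$. A constant $M$ bounds $b$, $f(t,0,u)$, and the first and second $x$-derivatives of $b,f,g$.

Define
$$H(t,x,u,p)=f(t,x,u)+p\cdot b(t,x,u),\qquad h(t,x,p)=\inf_{u\in U}H(t,x,u,p).$$
The adjoint process of $u\in\mathcal U$ is the unique bounded càdlàg solution of
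$$\psi_t=\mathbb E\Big[g_x(x_T)+\int_t^TH_x(s,x_s,u_s,\psi_s)\,ds\,\Big|\,\mathcal F_t\Big].\tag{2.1}$$
Gronwall's lemma gives $|\psi|\le C$. Set
$$\gamma_t=H(t,x_t,u_t,\psi_t)-h(t,x_t,\psi_t)\ge0,\qquad \Gamma_t=\mathbb E\Big[\int_t^T\gamma_s\,ds\,\Big|\,\mathcal F_t\Big].$$

Because the noise is additive, the $\mathcal H$-function of [1] equals $-H$ up to terms that do not involve the control value. Selecting near-minimizers from a countable dense subset of $U$ shows that the near-maximum condition [1, (4.3)] is equivalent to
$$\mathbb E\int_0^T\gamma_t\,dt\le\varepsilon.\tag{2.2}$$

**Definition 2.1.** A control is *extremal* if it satisfies (2.2) with $\varepsilon=0$. The *error bound* of the problem is
$$R(\varepsilon)=\sup\Big\{J(u)-\inf_{\mathcal U}J:\ u\in\mathcal U\text{ satisfies (2.2)}\Big\},$$
where $\sup\emptyset=0$.

Thus (2.2) is sufficient for near-optimality in the sense of [1, Definition 2.2] exactly when $R(\varepsilon)\to0$ as $\varepsilon\to0$.

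## 3. A necessary condition on the noise

The following theorem is our counterexample.

**Theorem 3.1.** *Let $n\ge2$, and suppose that in some orthonormal basis*
$$\int_0^1\big(\Sigma_{11}(\ell)\Sigma_{22}(\ell)\big)^{1/2}\frac{d\ell}{\ell}<\infty.\tag{3.1}$$
*Take $U=[0,4]^2\times\{0\}^{n-2}$, $b(t,x,u)=u$ and $x_0=0$. Then there are costs $f,g$ for which some extremal control is not optimal. These costs are bounded, with bounded derivatives of every order in $(x,u)$, and $f$ is Borel in $t$ and convex in $u$.*

The proof needs a lower bound on the fluctuations of an oscillatory integral.

**Lemma 3.2.** *Let $\zeta\not\equiv0$ be a real centred square integrable Lévy process, with Gaussian variance $a^2$ and Lévy measure $\mu$. For $\Lambda\ge1$ put*
$$K=K(\Lambda)=a^2\Lambda^2+\int\min(1,\Lambda^2z^2)\,\mu(dz).$$
*There are $\lambda\in[\Lambda/2,\Lambda]$ and $\omega\in\mathbb R$ such that, for all $\theta\in\mathbb R$ and $l\in(0,1]$, the variable $A=\lambda\int_0^l\cos(\theta+\lambda\zeta_t+\omega t)\,dt$ satisfies*
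$$\mathbb E|A-\mathbb EA|\ge c\,\Lambda\min\big((l/K)^{1/2},\,l^4\big).$$
*The constant $c$ depends only on the law of $\zeta$.*

**Proof.** Write $\mathbb Ee^{i\lambda\zeta_t}=e^{-t\chi(\lambda)}$ and $\kappa=\operatorname{Re}\chi$. For $0\le\lambda\le\Lambda$ we have $\kappa(2\lambda)\le4\kappa(\lambda)\le8K$. The mean of $1-\cos2\lambda z$ over $\lambda\in[\Lambda/2,\Lambda]$ is at least $c\min(1,\Lambda^2z^2)$. We can therefore choose $\lambda$ in this interval such that both $\kappa(\lambda)$ and $\kappa(2\lambda)$ lie in $[cK,8K]$.

Put $\omega=\operatorname{Im}\chi(\lambda)$, $k=\kappa(\lambda)$, $m=\min(l,1/K)$ and $X_t=e^{i(\theta+\lambda\zeta_t+\omega t)}$. The process $L_t=X_t+k\int_0^tX_s\,ds$ is a martingale, and
$$\int_0^l(X_t-\mathbb EX_t)\,dt=\int_0^lw(t)\,dL_t,\qquad w(t)=\frac{1-e^{-k(l-t)}}k .$$
Itô's formula for $|X|^2$ and $X^2$ gives $d\langle L,\bar L\rangle=2k\,dt$ and $d\langle L,L\rangle=k'X_t^2\,dt$, with a constant $k'$. The Kunita–Watanabe inequality gives $|k'|\le2k$. Since $|\mathbb EX_t^2|=e^{-\kappa(2\lambda)t}$, the variable $Y=(A-\mathbb EA)/\lambda$ satisfies
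$$\mathbb EY^2\ge k\int_0^lw(t)^2\big(1-e^{-\kappa(2\lambda)t}\big)dt\ge cK^2m^3l .$$

Expand $\mathbb E|\int_0^lX_t\,dt|^4$ and order the four times as $s_1<\dots<s_4$. The increments of $\zeta$ over $(s_1,s_2)$ and $(s_3,s_4)$ carry the frequency $\pm\lambda$. Each integrand therefore has modulus at most $e^{-k(s_2-s_1)-k(s_4-s_3)}$, and $\mathbb EY^4\le Cl^2m^2$. By Hölder's inequality,
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge cK^3m^{7/2}l^{1/2}.$$
This equals $c(l/K)^{1/2}$ if $m=1/K$. It is at least $cK(1)^3l^4$ if $m=l$. $\square$

**Proof of Theorem 3.1.** If $\xi^i\equiv0$ for some $i\in\{1,2\}$, take $f=0$ and $g=\cos x^i$. The control $u=0$ has $\psi=0$, so it is extremal, and it is not optimal. We now assume that $\xi^1,\xi^2\not\equiv0$.

*Step 1: parameters.* For $i=1,2$ put $s_i(\Lambda)=\Sigma_{ii}(\Lambda^{-1/2})+\Lambda^{-1/8}$. Since $\nu(|z|>\Lambda^{-1/2})\le C\Lambda$, the function $K$ associated with $\xi^i$ is at most $C\Lambda^2s_i(\Lambda)$. Lemma 3.2 gives $c_0\in(0,1]$ such that, for $\zeta=\xi^i$,
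$$\mathbb E|A-\mathbb EA|\ge2c_0\big(l/s_i(\Lambda)\big)^{1/2}\qquad\text{if }\Lambda^{-1/8}\le l\le1.\tag{3.2}$$

Set $l(\Lambda)=2c_0^{-2}(s_1(\Lambda)s_2(\Lambda))^{1/2}\ge\Lambda^{-1/8}$. By (3.1) and monotonicity, $\sum_ml(2^m)<\infty$. Choose positive integers $n_m\to\infty$, and then $m_0$, such that
$$\sum_{m\ge m_0}2n_m\,l(2^m)\le\min(T,1).$$
Let $\Lambda_1\le\Lambda_2\le\cdots$ list the numbers $2^m$, $m\ge m_0$, each repeated $2n_m$ times. Then $\log\Lambda_j=o(j)$. Put $t_1=0$, $t_{j+1}=t_j+l(\Lambda_j)$ and $t_\infty=\lim t_j$.

On the stage $(t_j,t_{j+1}]$, let $(i,i')=(1,2)$ if $j$ is odd and $(i,i')=(2,1)$ if $j$ is even. Let $\lambda_j,\omega_j$ be given by Lemma 3.2 for $\xi^i$ and $\Lambda_j$. Define
$$a_j=c_0\big(l(\Lambda_j)/s_i(\Lambda_j)\big)^{1/2},\qquad \delta_j=\delta_{j-1}/a_j .$$
We have $a_{2j-1}a_{2j}=2$ and $a_j\ge c/\Lambda_j$, so $\delta_j\le C\delta_0\Lambda_j2^{-j/2}$. Hence $\delta_j\Lambda_j^k\to0$ for every $k$. Fix $\delta_0>0$ so small that $\delta_j\Lambda_j\le1$ for all $j\ge1$.

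*Step 2: the costs.* Take $g=0$. On stage $j$ put
$$f(t,x,u)=\frac{\delta_j}2\big(u^{i'}-2-\sin\vartheta_j(t,x)\big)^2+u^i,\qquad \vartheta_j(t,x)=\lambda_jx^i+\omega_j(t-t_j),$$
and put $f=0$ outside the stages. By Step 1, $f$ has the stated regularity. It is nonnegative, and the feedback $u^i=0$, $u^{i'}=2+\sin\vartheta_j$ can be integrated explicitly on each stage. Thus $\inf J=0$.

*Step 3: the control.* We take $u^i=0$ on stage $j$, so that $x^i_t=x^i_{t_j}+\xi^i_t-\xi^i_{t_j}$ there. Once the control is known up to $t_j$, we can therefore define
$$A_j(t)=\lambda_j\int_t^{t_{j+1}}\cos\vartheta_j(s,x_s)\,ds,\qquad \bar A_j=A_j(t_j)-\mathbb E[A_j(t_j)\mid\mathcal F_{t_j}].$$
By (3.2), $\mathbb E[|\bar A_j|\mid\mathcal F_{t_j}]\ge2a_j$. Starting from $\pi_1=\delta_0$, set
$$\pi_{j+1}=\pi_j\,\frac{\operatorname{sgn}\bar A_j-\mathbb E[\operatorname{sgn}\bar A_j\mid\mathcal F_{t_j}]}{\mathbb E[|\bar A_j|\mid\mathcal F_{t_j}]} .$$
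Induction gives
$$|\pi_{j+1}|\le\delta_j,\qquad \mathbb E[\pi_{j+1}\mid\mathcal F_{t_j}]=0,\qquad \mathbb E[\pi_{j+1}A_j(t_j)\mid\mathcal F_{t_j}]=\pi_j.\tag{3.3}$$
On $[t_j,t_{j+1}]$ define
$$\psi_t=\mathbb E[\pi_{j+1}A_j(t)\mid\mathcal F_t]\,e_i+\mathbb E[\pi_{j+1}\mid\mathcal F_t]\,e_{i'} .$$
Complete the control on stage $j$ by
$$u^{i'}_t=2+\sin\vartheta_j(t,x_{t-})-\psi^{i'}_{t-}/\delta_j\in[0,4].$$
From $t_\infty$ on, take $u=0$ and $\psi=0$.

*Step 4: verification.* By (3.3), $\psi$ goes from $\pi_je_i$ to $\pi_{j+1}e_{i'}$ during stage $j$. The definitions on consecutive stages therefore agree. Along the trajectory, for almost every $t$ in stage $j$,
$$f_x=\lambda_j\psi_t^{i'}\cos\vartheta_j(t,x_t)\,e_i .$$
The tower property now gives $\psi_t=\mathbb E[\psi_{t_{j+1}}+\int_t^{t_{j+1}}f_x\,ds\mid\mathcal F_t]$. Since $\psi_{t_j}\to0$ uniformly and $b_x=0$, the process $\psi$ solves (2.1).

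We have $|\psi^i|\le\delta_j\lambda_j\le1$ on stage $j$, so $u^i=0$ minimizes $(1+\psi^i)u^i$ over $[0,4]$. The component $u^{i'}$ is the minimizer of the remaining quadratic part of $H$. Thus $u$ is extremal. If $J(u)$ were zero, $f_x$ would vanish along the trajectory, and (2.1) would give $\psi_0=0$. But $\psi_0=\delta_0e_1$. $\square$

**Remark 3.3.** The value function of the problem in Step 2 is identically zero, so the failure is not caused by a singularity of the Bellman equation. The relevant component of the minimizer of $H$ has Lipschitz constant $1/\delta_j$ in $p$ on stage $j$. These constants are unbounded, which places the example outside the Lipschitz theory of forward-backward equations.

## 4. Sufficient conditions of near optimality

We now prove the positive result.

**Theorem 4.1.** *Let $n\ge1$, assume (H), and suppose that*
$$\int_0^1\lambda_{\min}(\Sigma(\ell))\,\frac{d\ell}\ell=\infty.\tag{4.1}$$
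*Then $R(\varepsilon)\to0$ as $\varepsilon\to0$. In particular, every extremal control is optimal.*

The proof uses two lemmas. To $\rho\in(0,1]$ we attach
$$\ell=\rho^{40},\qquad \Sigma=\Sigma(\ell),\qquad s=\min(1,\lambda_{\min}(\Sigma)),$$
and we call $\rho$ *good* if $s\ge\rho^{1/4}$. Write $\xi=\xi'+\xi''$, where $\xi''$ is the compensated sum of the jumps larger than $\ell$. Let $\mathcal L^\ell$ be the generator obtained from $\mathcal L$ when $\xi'$ is replaced by a Brownian motion with covariance $\Sigma$.

**Lemma 4.2.** *For each good $\rho$ there is a function $\varphi=\varphi_\rho$, smooth in $x$ and absolutely continuous in $t$, such that, with $\Theta=\partial_t\varphi+\mathcal L\varphi$:*

*(i) $|\nabla\varphi|\le C$ and $|\nabla^2\varphi|+|\nabla^3\varphi|+|\nabla\Theta|+|\nabla^2\Theta|\le C\rho^{-2}$;*

*(ii) $|\Theta+h(t,x,\nabla\varphi)|\le C\rho^{3/4}$ and $|\varphi(T,\cdot)-g|+|\nabla\varphi(T,\cdot)-g_x|\le C\rho$;*

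*(iii) $|\nabla\varphi_\rho-\nabla\varphi_{\rho'}|\le C\rho^{1/4}$ for every good $\rho'\le\rho$.*

**Proof.** The semigroup $P_t$ of $\mathcal L^\ell$ satisfies $\|\nabla P_tF\|_\infty\le C(st)^{-1/2}\|F\|_\infty$. Also
$$|h(t,x,p)-h(t,x',p')|\le M(1+|p|)|x-x'|+M|p-p'| .$$
Picard iteration therefore gives a solution of
$$V(t)=P_{T-t}g+\int_t^TP_{t'-t}\,h_0(t')\,dt',\qquad h_0(t,x)=h(t,x,\nabla V(t,x)),\tag{4.2}$$
with $\nabla V$ bounded and Lipschitz in $x$, uniformly in $t$. So far these bounds depend on $s$.

The function $V$ is the value function of the problem whose noise has generator $\mathcal L^\ell$, with controls allowed on any stochastic basis. Indeed, Itô's formula applied to spatial mollifications of $V$ shows that every cost is at least $V$. Borel feedbacks that nearly minimize $H(t,x,\cdot,\nabla V)$ have weak solutions by Girsanov's theorem, and their costs approach $V$.

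For a fixed control process, the cost has first and second derivatives in the initial state bounded by $C$, because the noise is additive. Taking the infimum gives $|\nabla V|\le C$ and $\nabla^2V\le CI$, independently of $\rho$.

Let $L=\sup_t\operatorname{Lip}\nabla V(t)$. Restarting (4.2) at $\min(t+\theta,T)$ gives
$$L\le C+C(s\theta)^{-1/2}+C(\theta/s)^{1/2}(1+L).$$
With $\theta$ a small multiple of $s$, we get $L\le C/s\le C\rho^{-1/4}$. Hence $h_0$ is $C\rho^{-1/4}$-Lipschitz in $x$.

Let $\varphi$ and $h_\rho$ be the convolutions of $V$ and $h_0$ with the $N(0,\rho^2I)$ density. Then $\Theta=-h_\rho+(\mathcal L-\mathcal L^\ell)\varphi$ and $|\nabla^k\varphi|\le C_k\rho^{1-k}$ for $k\ge1$. These facts and Lemma A.1 give (i) and (ii).

For (iii), put $F=\varphi_{\rho'}-\varphi_\rho$. This function is bounded, and $|\partial_tF+\mathcal LF|\le M|\nabla F|+C\rho^{3/4}$. Choose $\beta$ with $|\beta|\le M$ and $\beta\cdot\nabla F(t,x)=M|\nabla F(t,x)|$. Then, uniformly in $(t,x)$ as $\theta\to0$,
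$$F(t-\theta,x)\le\mathbb EF(t,x+\theta\beta+\xi_\theta)+C\rho^{3/4}\theta+o(\theta).$$
Iterating from $T$, and doing the same for $-F$, gives $|F|\le C\rho^{3/4}$. Moreover $\nabla^2F\le aI$ with $a=C\rho^{-1/4}$. Evaluating $F$ at $x-\nabla F/a$ gives $|\nabla F|^2\le4a\|F\|_\infty\le C\rho^{1/2}$. $\square$

For $u\in\mathcal U$ put $y_t=\psi_t-\nabla\varphi_\rho(t,x_t)$, so that $|y|\le C$. For $I\subset[0,T]$, let $D_\rho(I)$ be the infimum of the numbers $\delta$ for which there is $\eta>0$ such that
$$|y_t|\le\delta\quad\text{a.s. on }\{\Gamma_t\le\eta\},\qquad\text{for all }t\in I\text{ and }u\in\mathcal U .$$

**Lemma 4.3.** *There is $c_1\in(0,1]$ such that, for every sufficiently small good $\rho$ and every closed interval $I\subset[0,T]$ of length at most $c_1s$ with right endpoint $t_*$,*
$$D_\rho(I)\le\max\big(\rho^{1/4},\,6D_\rho(\{t_*\})\big).$$

**Proof.** Write $D=D_\rho(I)$ and $D_*=D_\rho(\{t_*\})$. Assume that $D>\rho^{1/4}$, and fix $0<\delta'<D<\delta<2D$. The constants $C$ below do not depend on $c_1,\rho,\delta$.

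*Step 1: reduction.* Define
$$\Phi(t,x,y,u)=H(t,x,u,\nabla\varphi(t,x)+y)+\Theta(t,x),\qquad G(t,x,y)=\inf_u\Phi(t,x,y,u).$$
For $y$ in the bounded range that we use, the first two $x$-derivatives of $\Phi$ are bounded by $K=C\rho^{-2}$. The function $G$ is $K$-Lipschitz in $x$ and $M$-Lipschitz in $y$. By Lemma 4.2(ii), $|G|\le C\delta$ when $|y|\le\delta$.

By Itô's formula, $y_t+\int_0^tA_{t'}\,dt'$ is a martingale, where $A_t=\Phi_x(t,x_t,y_t,u_t)$. At $(t,x_t,y_t,u_t)$ we have $\Phi=G+\gamma_t$, and $\Phi\ge G$ everywhere. Taylor's formula therefore gives, for $|v|\le2$ and $r>0$,
$$v\cdot A_t\le\frac{G(t,x_t,y_t)-G(t,x_t-rv,y_t)}r+2Kr+\min\Big(\frac{\gamma_t}r,4K\Big).\tag{4.3}$$

For every $\eta>0$ there are $u\in\mathcal U$ and $t_0\in I$ such that the event $\{\Gamma_{t_0}\le\eta,\ |y_{t_0}|>\delta'\}$ has positive probability. Condition $\mathbb P$ on this event, keeping the same notation. Then $\mathbb E\Gamma_t\le\eta$ for $t\ge t_0$.

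Below, $o(1)$ refers to $\eta\to0$ with $\rho,\delta$ fixed, and is uniform in $u$ and $t_0$. By Markov's inequality, $\mathbb P(|y_t|>\delta)=o(1)$ uniformly on $[t_0,t_*]$, and $\mathbb E(|y_{t_*}|-D_*)^+=o(1)$. It suffices to prove
$$\frac{\delta'^2}{2\delta}\le\frac32D_*+\frac\delta4+o(1),\tag{4.4}$$
since letting $\eta\to0$ and then $\delta,\delta'\to D$ gives $D\le6D_*$.

If $t_*-t_0<\rho^5$, then $\delta'\le D_*+K\rho^5+o(1)$, which implies (4.4) for small $\rho$. Otherwise take a grid $t_k=t_0+k\tau$, $0\le k\le m$, with $t_m=t_*$ and $\tau\in[\rho^5,2\rho^5]$. Note that $\ell\le\tau^8$ and $m\tau\le c_1s$. Let $Y_k$ be the projection of $y_{t_k}$ on the closed ball of radius $\delta$, and put $\Delta_k=Y_{k+1}-Y_k$. Outside an event of probability $o(1)$, $Y_k=y_{t_k}$ for every $k$.

*Step 2: Gaussian steps and a change of measure.* Add independent uniform random variables to the probability space. By Lemma A.1 there are $N(0,\tau\Sigma)$ variables $\zeta_k$, each a function of $\xi'_{t_{k+1}}-\xi'_{t_k}$ and of one new uniform variable, such that
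$$\mathbb E|\xi'_{t_{k+1}}-\xi'_{t_k}-\zeta_k|\le C\tau^3 .$$
Let $\mathcal G_k$ be generated by $\mathcal F_{t_k}$, the uniform variables used for $\zeta_0,\dots,\zeta_{k-1}$, and those used for $Z_0,\dots,Z_k$ in Step 3. Put $\beta_0=0$ and
$$\beta_k=\int_{t_{k-1}}^{t_k}b(t,x_t,u_t)\,dt,\qquad W_k=\sum_{i<k}(\zeta_i+\beta_i),\qquad S_k=x_{t_0}+\xi''_{t_k}-\xi''_{t_0}.$$
The drift is delayed by one step so that $\beta_k$ is $\mathcal G_k$-measurable. Define
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{k<m}L_k,\qquad L_k=\exp\Big(-\beta_k\cdot(\tau\Sigma)^{-1}\zeta_k-\tfrac12\beta_k\cdot(\tau\Sigma)^{-1}\beta_k\Big).$$
Under $\mathbb Q$, the increments $W_{k+1}-W_k$ and $S_{k+1}-S_k$ are independent of each other and of $\mathcal G_k$, and the first has law $N(0,\tau\Sigma)$. Since $\beta_k\cdot(\tau\Sigma)^{-1}\beta_k\le M^2\tau/s$,
$$\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]\le C,\qquad \mathbb E_{\mathbb Q}\big[(L_k^{-1}-1)^2\mid\mathcal G_k\big]\le C\tau/s.\tag{4.5}$$
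In particular, events of $\mathbb P$-probability $o(1)$ have $\mathbb Q$-probability $o(1)$.

The difference $x_{t_k}-W_k-S_k$ is the sum of $\beta_k$ and of a term whose $L^1(\mathbb P)$ norm is at most $C\tau^2$. By (4.5) and the Cauchy–Schwarz inequality,
$$\mathbb E_{\mathbb Q}\min\big(1,|x_{t_k}-W_k-S_k|\big)\le C\tau.\tag{4.6}$$

*Step 3: a Lyapunov functional.* We work under $\mathbb Q$ and write $\|\cdot\|$ for its $L^2$ norm. Let $q_k$ be the conditional quantile map of $Y_k$ given $(W_k,S_k)$, as in Lemma A.2. Using one more uniform variable, we obtain a $\mathcal G_k$-measurable variable $Z_k$, uniform on the unit ball and independent of $(W_k,S_k)$, such that $Y_k=q_k(W_k,S_k,Z_k)$.

By Step 2, $Z_k$ is also independent of $(W_{k+1},S_{k+1})$. Lemma A.2 then shows that $F_k=\mathbb E_{\mathbb Q}[(Z_{k+1}-Z_k)\cdot Y_{k+1}]$ is nonnegative and that
$$d_k:=\mathbb E_{\mathbb Q}\big|Y_k-q_{k+1}(W_{k+1},S_{k+1},Z_k)\big|\le\|\Delta_k\|+C(\delta F_k)^{1/2}.\tag{4.7}$$
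Set
$$\mathcal E_k=\mathbb E_{\mathbb Q}\Big[Z_k\cdot Y_k+\frac{|Y_k|^2}{2\delta}\Big],\qquad v_k=Z_k+\frac{Y_k}\delta .$$
Then $|v_k|\le2$ and
$$\mathcal E_{k+1}-\mathcal E_k=F_k+\frac{\|\Delta_k\|^2}{2\delta}+\mathbb E_{\mathbb Q}[v_k\cdot\Delta_k].\tag{4.8}$$
Also $\mathcal E_0\ge\delta'^2/(2\delta)$ by Lemma A.2, and $\mathcal E_m\le\frac32D_*+o(1)$.

*Step 4: the difference quotient.* Fix $t=t_k+\theta$ with $0<\theta<\tau$, and put
$$\theta_0=\min(\theta,\tau-\theta),\qquad r=(s\theta_0)^{1/2},\qquad \alpha=(\theta_0/\theta)^{1/2}\le1 .$$
Let $\hat\chi$ be a standard Gaussian vector and $S'$ a copy of $\xi''_\theta$, independent of each other and of everything else. Write $\chi=(\theta\Sigma)^{1/2}\hat\chi$ and $\bar G(w,y)=G(t,w+S_k+S',y)$. We claim that
$$I_k(t):=\mathbb E_{\mathbb Q}\big[\bar G(W_k+\chi,Y_k)-\bar G(W_k+\chi-rv_k,Y_k)\big]\le Cd_k+\frac{C\delta}{\sqrt{k+1}}.\tag{4.9}$$

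For $k=0$ this follows from $|G|\le C\delta$. Let $k\ge1$. Moving the shift to the Gaussian density gives $I_k(t)=\mathbb E_{\mathbb Q}\,\Pi(W_k+\chi,Y_k,\hat\chi)$, where
$$\Pi(w,y,\hat\chi)=\bar G(w,y)\big(1-e^{-a\cdot\hat\chi-|a|^2/2}\big),\qquad a=r(\theta\Sigma)^{-1/2}(Z_k+y/\delta).$$
For fixed $(w,y)$, the mean of $\Pi$ over $\hat\chi$ is zero. The matrix $r(\theta\Sigma)^{-1/2}$ has norm at most $\alpha$. Hence, on $|y|\le\delta$,
$$|\Pi|\le C\delta e^{3\alpha|\hat\chi|},\qquad \operatorname{Lip}_y\Pi\le Ce^{3\alpha|\hat\chi|}.\tag{4.10}$$

Write $q(w)=q_{k+1}(w,S_{k+1},Z_k)$. We first replace $Y_k$ by $q(W_k+\chi)$ in $\Pi$. The standard Gaussian density multiplied by $e^{3\alpha|\cdot|}$ is at most $C$ times the $N(0,(1+\alpha^2)I)$ density. The error is therefore at most
$$C\,\mathbb E_{\mathbb Q}|Y_k-q(W_k+\chi_1)|,\qquad \chi_1\sim N(0,(\theta+\theta_0)\Sigma),$$
with $\chi_1$ independent of everything else. Note that $\theta+\theta_0\le\tau$.

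Take further independent $N(0,\tau\Sigma)$ variables $\chi_2,\chi_3$. Then $\mathbb E_{\mathbb Q}|Y_k-q(W_k+\chi_i)|=d_k$ for $i=2,3$. The covariance of $(W_k+\chi_1,W_k+\chi_2)$ is at most that of $(W_k+\chi_3,W_k+\chi_2)$. The ratio of the larger determinant to the smaller is at most $((2k+1)/k)^n\le3^n$. So the first Gaussian density is at most $3^{n/2}$ times the second. Both pairs are independent of $(S_{k+1},Z_k)$, and therefore
$$\mathbb E_{\mathbb Q}|Y_k-q(W_k+\chi_1)|\le d_k+3^{n/2}\,\mathbb E_{\mathbb Q}|q(W_k+\chi_3)-q(W_k+\chi_2)|\le Cd_k .$$

It remains to bound $\mathbb E_{\mathbb Q}\,\Pi(W_k+\chi,q(W_k+\chi),\hat\chi)$. The variable $W_k\sim N(0,k\tau\Sigma)$ is independent of $(\hat\chi,S_k,S_{k+1},S',Z_k)$. Given these variables, the densities of $W_k+\chi$ and $W_k$ differ in $L^1$ by at most $|\hat\chi|/\sqrt k$. By (4.10), replacing $W_k+\chi$ by $W_k$ costs at most $C\delta/\sqrt k$. The resulting expectation vanishes on integrating over $\hat\chi$. This proves (4.9).

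*Step 5: conclusion.* By (4.5) and the martingale property in Step 1,
$$-\mathbb E_{\mathbb Q}[v_k\cdot\Delta_k]\le\mathbb E_{\mathbb Q}\,\mathbb E\Big[\int_{t_k}^{t_{k+1}}v_k\cdot A_t\,dt\,\Big|\,\mathcal G_k\Big]+C(\tau/s)^{1/2}\|\Delta_k\|+o(1).$$
Insert (4.3), with $r=r(t)$ as in Step 4. We have $r\le\tau/r$ and $\int_{t_k}^{t_{k+1}}dt/r\le3(\tau/s)^{1/2}$. The last term of (4.3) is bounded and is at most $(4K\gamma_t/r)^{1/2}$, so it contributes $o(1)$.

In the numerator of (4.3) we make two replacements. First we replace $y_t$ by $Y_k$. Since
$$|y_t-y_{t_k}|\le\mathbb E\big[|y_{t_{k+1}}-y_{t_k}|\,\big|\,\mathcal F_t\big]+K\tau,$$
this costs at most $C\|\Delta_k\|+CK\tau+o(1)$ in the iterated expectation, by (4.5). Next we replace $x_t$ by $W_k+S_k+\chi+S'$. This costs at most $CK\tau$, by (4.6), Lemma A.1 and the bound on $b$. What remains is $I_k(t)$.

Using (4.7) and (4.9), we obtain
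$$-\mathbb E_{\mathbb Q}[v_k\cdot\Delta_k]\le C\Big(\frac\tau s\Big)^{1/2}\Big(\|\Delta_k\|+(\delta F_k)^{1/2}+\frac\delta{\sqrt{k+1}}+K\tau\Big)+o(1).$$
By Young's inequality, the two nonnegative terms of (4.8) absorb the first two terms here, at a cost of $C\delta\tau/s$. Sum over $k$, using $m\tau\le c_1s$ and $K\tau^{1/2}\le C\rho^{1/2}\le C\delta$. This gives
$$\mathcal E_0\le\mathcal E_m+Cc_1^{1/2}\delta+o(1).$$
Choosing $c_1$ with $Cc_1^{1/2}\le1/4$ proves (4.4). $\square$

**Proof of Theorem 4.1.** Let $\rho_j=16^{-4j}$, with associated numbers $s_j$. By (4.1) and monotonicity, $\sum s_j=\infty$. If $\rho_j$ is not good then $s_j<16^{-j}$, so the sum over the good indices also diverges.

Given a large $j_0$, choose good indices $j_0\le j_1<\dots<j_p$ with $c_1\sum_is_{j_i}\ge T$. Divide $[0,T]$, from left to right, into closed intervals $I_i$ of length at most $c_1s_{j_i}$. Put $D_i=D_{\rho_{j_i}}(I_i)$ and $D_{p+1}=0$. Lemmas 4.2 and 4.3 give
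$$D_i\le C16^{-j_i}+6D_{i+1}.$$
Since $6<16$, it follows that $D_i\le C16^{-j_i}$. Now take $\rho=\rho_{j_1}$. By Lemma 4.2(iii), $D_\rho([0,T])\le C16^{-j_0}$. Hence there is $\eta>0$ such that every control satisfying (2.2) has
$$\mathbb E|y_t|\le C16^{-j_0}+C\varepsilon/\eta,\qquad 0\le t\le T.$$

For any control $u'$ with state $x'$, Itô's formula gives
$$\Big|J(u')-\varphi(0,x_0)-\mathbb E\int_0^T\Phi(t,x'_t,0,u'_t)\,dt\Big|\le C\rho .$$
The integrand is always at least $-C\rho^{3/4}$. For $u'=u$ it is at most $\gamma_t+2M|y_t|+C\rho^{3/4}$. Thus $\limsup_{\varepsilon\to0}R(\varepsilon)\le C16^{-j_0}$, and $j_0$ is arbitrary. $\square$

Call the noise *balanced* if $\lambda_{\max}(\Sigma(\ell))\le C\lambda_{\min}(\Sigma(\ell))$ for $0<\ell\le1$. Rotation invariant noises are balanced, and so are noises with independent identically distributed coordinates.

**Corollary 4.4.** *Let $n\ge2$ and let the noise be balanced. The following are equivalent:*

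*(a) $R(\varepsilon)\to0$ for every problem (1.1), (1.2) satisfying (H);*

*(b) in every such problem, all extremal controls are optimal;*

*(c) $\sigma\ne0$ or $\int_{|z|\le1}|z|^2\log(1/|z|)\,\nu(dz)=\infty$.*

**Proof.** By Tonelli's theorem, (c) says that $\int_0^1\operatorname{tr}\Sigma(\ell)\,d\ell/\ell=\infty$. For balanced noise this is (4.1), so (c) implies (a). Since $R$ is nondecreasing, (a) implies (b). If (c) fails then (3.1) holds, and (b) fails by Theorem 3.1. $\square$

## 5. Examples

The first example applies the test. The other two show limits on the rate and on the role of the control.

**Example 5.1.** Let $n\ge2$, $\sigma=0$, $\beta>1$ and
$$\nu(dz)=|z|^{-n-2}\big(\log(1/|z|)\big)^{-\beta}\mathbf 1_{\{|z|<1/2\}}\,dz .$$
By Corollary 4.4, concavity can be dropped exactly when $\beta\le2$. All these noises have Blumenthal–Getoor index $2$.

Suppose instead that $n\ge2$, that $\sigma\sigma^T$ is singular, and that $\int_{|z|\le1}|z|^\alpha\nu(dz)<\infty$ for some $\alpha<2$. Taking $e_1\in\ker\sigma^T$ gives $\Sigma_{11}(\ell)\le C\ell^{2-\alpha}$, so Theorem 3.1 applies. In particular, stable small jumps cannot make up for even one missing Brownian direction.

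**Example 5.2.** Let $n=1$, $T=2$, $U=[0,2\pi]$, $x_0=\pi$ and $g=0$, with any noise. Take
$$(b,f)=(-u,\ e^{-1/t}u)\ \text{ on }(0,1],\qquad (b,f)=\big(0,\ 1-\cos(x-u)\big)\ \text{ on }(1,2].$$
Then $\inf J=0$. For small $\eta>0$, define $t_\eta$ by $e^{-1/t_\eta}=\sin\eta$. Use $u_t=2\pi\mathbf 1_{\{t\le t_\eta\}}$ up to time $1$, and $u_t=x_{t-}-\eta$ modulo $2\pi$ afterwards.

On $[0,1]$ we have $\psi=\sin\eta$ and $\gamma=0$. So (2.2) holds with $\varepsilon=\eta^2/2$, while
$$J(u)\ge2\pi\int_0^{t_\eta}e^{-1/t}dt\ge\frac{c\,\eta}{\log^2\eta}.$$
Thus $R(\varepsilon)\ge c\,\varepsilon^{1/2}/\log^2\varepsilon$ for small $\varepsilon$.

Without noise, the same computation works with $\sqrt{1+(x-u)^2}-1$ in place of $1-\cos(x-u)$, and $\eta/\sqrt{1+\eta^2}$ in place of $\sin\eta$. Then $H$ is convex in $(x,u)$. So the exponent $1/2$ in [1, Theorem 4.1] cannot be increased under the hypotheses of that theorem.

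**Example 5.3.** Theorem 4.1 does not extend to controlled jump sizes with the $\mathcal H$-function of [1], even with nondegenerate Brownian noise. Keep $n,T,U,g$ as above. Let $\tilde N_t$ be a compensated Poisson process of rate one, and take
$$dx_t=dB_t+\mathbf 1_{\{t\le1\}}u_t\,d\tilde N_t .$$
Let $f=\pi^2-u^2/4$ on $[0,1]$ and $f=1-\cos(x-u)$ on $(1,2]$. Then $\inf J=0$.

Use $u=0$ up to time $1$, and $u_t=x_{t-}$ modulo $2\pi$ afterwards. The first order adjoint process vanishes. The second order adjoint process [1, (2.11)] is deterministic and equals $1$ on $[0,1]$. On that interval $\mathcal H(v)-\mathcal H(0)=v^2/4-v^2/2\le0$, and afterwards $u$ minimizes $f$. The maximum condition therefore holds exactly, although $J(u)=\pi^2$.

## Appendix

We keep the notation $\xi'$ and $\mathcal L^\ell$ of Section 4.

**Lemma A.1.** *For smooth $F$ with bounded derivatives, $\|(\mathcal L-\mathcal L^\ell)F\|_\infty\le C\ell\|\nabla^3F\|_\infty$. For $\theta>0$, the variable $\xi'_\theta$ can be coupled with $\zeta\sim N(0,\theta\Sigma(\ell))$ so that $\mathbb E|\xi'_\theta-\zeta|\le C(\theta\ell)^{1/3}$.*

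**Proof.** The first bound follows from Taylor's formula and $\int_{|z|\le\ell}|z|^3\nu(dz)\le C\ell$. Duhamel's formula then gives $|\mathbb EF(\xi'_\theta)-\mathbb EF(\zeta)|\le C\theta\ell\|\nabla^3F\|_\infty$. For a $1$-Lipschitz $F$, mollifying at scale $a$ bounds this difference by $C(a+\theta\ell a^{-2})$. Take $a=(\theta\ell)^{1/3}$ and use Kantorovich–Rubinstein duality. $\square$

We use Brenier's theorem [15] in its conditional form [16]. Let $X,Y$ be random vectors, with $Y\in\mathbb R^n$ and $|Y|\le\delta$. There are jointly Borel maps $\phi_x(z)$ and $q(x,z)$ with the following properties:

- each $\phi_x$ is convex and $\delta$-Lipschitz on the unit ball;
- $|q|\le\delta$, and $q(x,\cdot)=\nabla\phi_x$ almost everywhere;
- $(X,q(X,Z))$ has the law of $(X,Y)$ whenever $Z$ is uniform on the unit ball and independent of $X$.

We call $q$ the conditional quantile map of $Y$ given $X$. The next estimate is of the type used in the stability theory of optimal transport [17,18].

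**Lemma A.2.** *Let $Z$ be as above, on the same space as $(X,Y)$, with any dependence on $Y$. Put $F=\mathbb E[Z\cdot(q(X,Z)-Y)]$. Then*
$$\mathbb E[Z\cdot q(X,Z)]\ge0,\qquad F\ge0,\qquad \mathbb E|Y-q(X,Z)|\le C_n(\delta F)^{1/2}.$$

**Proof.** The first inequality follows from $z\cdot\nabla\phi_x(z)\ge\phi_x(z)-\phi_x(0)$ and Jensen's inequality.

Put $\phi_x^*(y)=\sup_{|z|\le1}(z\cdot y-\phi_x(z))$. Extend $\phi_x$ to $\mathbb R^n$ as $\sup_{|y|\le\delta}(z\cdot y-\phi^*_x(y))$, which is convex and $\delta$-Lipschitz. Since $\mathbb E\phi_X^*(Y)=\mathbb E\phi_X^*(q(X,Z))$, the nonnegative variable
$$\Xi=\phi_X(Z)+\phi_X^*(Y)-Z\cdot Y$$
has mean $F$. For $a>0$, Fenchel's inequality at $Z\pm ae_i$ and convexity give
$$a\,|Y^i-q^i(X,Z)|\le\Xi+\phi_X(Z+ae_i)+\phi_X(Z-ae_i)-2\phi_X(Z).$$
This second difference is nonnegative, and its integral along any line parallel to $e_i$ is at most $2\delta a^2$. Hence $\mathbb E|Y^i-q^i(X,Z)|\le F/a+C_n\delta a$. Optimize in $a$ and sum over $i$. $\square$

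## References

[1] F. Chighoub, B. Mezerdi, Near optimality conditions in stochastic control of jump diffusion processes, Systems Control Lett. 60 (2011) 907–916.

[2] S. Tang, X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, SIAM J. Control Optim. 32 (1994) 1447–1475.

[3] X. Ma, Q. Meng, S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach, arXiv:2612.33013.

[4] N.C. Framstad, B. Øksendal, A. Sulem, Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance, J. Optim. Theory Appl. 121 (2004) 77–98.

[5] G. Liu, M. Wang, Maximum principle for stochastic delay evolution equations with jumps, arXiv:2612.01344.

[6] X.Y. Zhou, Stochastic near-optimal controls: necessary and sufficient conditions for near-optimality, SIAM J. Control Optim. 36 (1998) 929–947.

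[7] U.G. Haussmann, Extremal controls for completely observable diffusions, in: Advances in Filtering and Optimal Stochastic Control, Springer, 1982.

[8] J. Ma, P. Protter, J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, Probab. Theory Related Fields 98 (1994) 339–359.

[9] F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, Stochastic Process. Appl. 99 (2002) 209–286.

[10] P. Luo, O. Menoukeu-Pamen, L. Tangpi, Strong solutions of forward-backward stochastic differential equations with measurable coefficients, arXiv:2001.07753.

[11] K. Nam, Y. Xu, Coupled FBSDEs with measurable coefficients and its application to parabolic PDEs, arXiv:2110.04641.

[12] J. Droniou, C. Imbert, Fractal first-order partial differential equations, Arch. Ration. Mech. Anal. 182 (2006) 299–331.

[13] E. Hess-Childs, K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883.

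[14] S. Asmussen, J. Rosiński, Approximations of small jumps of Lévy processes with a view towards simulation, J. Appl. Probab. 38 (2001) 482–493.

[15] Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, Comm. Pure Appl. Math. 44 (1991) 375–417.

[16] G. Carlier, V. Chernozhukov, A. Galichon, Vector quantile regression: an optimal transport approach, Ann. Statist. 44 (2016) 1165–1192.

[17] N. Gigli, On Hölder continuity-in-time of the optimal transport map towards measures along a curve, Proc. Edinb. Math. Soc. 54 (2011) 401–409.

[18] A. Delalande, Q. Mérigot, Quantitative stability of optimal transport maps under variations of the target measure, Duke Math. J. 172 (2023) 3321–3357.
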